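# Linear-Quadratic Stackelberg Mean Field Games and Teams with Finitely Many Followers: A Short Proof by Separating Means from Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorems of Cong, Shi and Wang on exact decentralized equilibria of linear-quadratic Stackelberg mean field (MF) games and teams. The model has one leader and any finite number of followers, with positive semi-definite state weights and positive definite control weights. The players have independent initial states and additive noises, and each observes only its own. Since variances of independent variables add, the problem separates into one classical regulator for each player and a deterministic problem for the means. No backward stochastic differential equation or conditional expectation is needed. The Stackelberg-team equilibrium always exists and is unique. The Stackelberg-Nash equilibrium is obtained under the original solvability assumption on the followers' Riccati equation. In both cases the original assumption on the leader's Riccati equations is removed. The original statements need two repairs, which we justify by examples: some printed coefficients must be corrected, and the followers' Nash equilibrium is in general unique only among those with equal mean states.

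**Keywords:** Stackelberg game, mean field games, social optima, decentralized control, orthogonal decomposition, Riccati equation

**Mathematics Subject Classification:** 93E20, 49N10, 49N70, 91A23, 91A65

## 1 Introduction

*MF games*, introduced by Lasry and Lions [8] and by Huang et al. [7], describe many agents who interact through a population average. Huang et al. [6] studied the cooperative counterpart in the *linear-quadratic* (LQ) setting. For a finite population, the strategies produced by these theories are in general only approximately optimal.

In a *Stackelberg game*, a leader commits to a strategy and the other players respond. Simaan and Cruz [13] solved deterministic LQ problems of this type in a Hilbert space setting. Freiling et al. [4] studied existence and uniqueness of their open-loop equilibria, and Yong [16] treated the stochastic case. For many followers, Moon and Başar [10] and Wang et al. [14] constructed approximate equilibria.

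Exact equilibria become available when each player is restricted to its own information. Wang et al. [15] found them for finite LQ games and teams by conditioning a system of *forward-backward stochastic differential equations* (FBSDEs). Si and Shi [12] treated backward dynamics. Cong, Shi and Wang [3] added a leader and called the technique *de-aggregation*. Their main result [3, Theorems 3.2, 3.4, 4.2 and 4.4] gives the Stackelberg-Nash and Stackelberg-team equilibria in feedback form. Their proof, the only one we know of, derives an FBSDE at each level of the hierarchy and projects it onto one player's filtration. It then decouples the projected system and applies a solvability theorem of Ma and Yong [9].

In this paper, we decompose the costs before optimizing. Each player's fluctuation then solves a regulator problem involving no other player, and all strategic interaction takes place among deterministic functions.

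The tools are not new. The decomposition into mean and fluctuation is standard in MF control, see Yong [17]. Arabneydi and Mahajan [2] used its empirical version for teams. Hounkpe et al. [5] used it to split a McKean-Vlasov control problem into two separate problems at the outset, which is the closest precedent for our method. Plank and Zhang [11] verified distributed affine equilibria of an LQ game without a leader through ordinary differential equations. Lemma 2.1 below is a form of Radon's lemma [1], and Lemma 2.2 is the usual completion of squares [18]. We prove both. The Riccati equations and the leader's multipliers are those of [3], up to the corrections in Remark 3.2.

The contributions are the following.

- We prove the four equilibrium theorems of [3], repaired as in Remarks 3.1 and 3.2, from additivity of variance, one application of Itô's formula, and ordinary differential equations. The intermediate FBSDE theorems of [3] are bypassed.
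- We show that the leader's Riccati equations, whose solvability is assumed in [3], are solvable whenever the followers' equations are. For teams, the standing assumptions (A1)-(A4) therefore suffice.
- Under the solvability assumption (A5), we describe all Nash equilibria of the followers. There may be infinitely many, but they all give the leader the same cost.

Section 2 states the problem and the tools. Sections 3 and 4 treat games and teams, each beginning with the followers. Section 5 gives two examples, and Section 6 concludes.

We write $\|z\|_Q^2=z^\top Qz$ and $z^{(N)}=\frac1N\sum_{i=1}^Nz_i$. For a process $z$, its *mean* is $\bar z=\mathbb E[z]$ and its *fluctuation* is $\tilde z=z-\bar z$. We call $z$ *centered* if $\bar z=0$. The horizon $T>0$ is fixed, and the time variable is usually suppressed.

## 2 Problem formulation

Fix an integer $N\ge1$. The leader has index $0$ and the followers have indices $1,\dots,N$. Their $\mathbb R^n$-valued states satisfy

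$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+f_0)\,dt+D_0\,dW_0,& x_0(0)&=\xi_0,\\
dx_i&=(Ax_i+Bu_i+f)\,dt+D\,dW_i,& x_i(0)&=\xi_i,
\end{aligned}\tag{2.1}
$$

where the $W_i$ are one-dimensional Brownian motions. The costs are

$$
J_0^N=\frac12\,\mathbb E\int_0^T\Big[\|x_0-\Gamma_0x^{(N)}-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\Big]dt,\tag{2.2}
$$

$$
J_i^N=\frac12\,\mathbb E\int_0^T\Big[\|x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta\|_Q^2+\|u_i\|_R^2\Big]dt,\quad 1\le i\le N,\tag{2.3}
$$

and $J^N_{soc}=\frac1N\sum_{i=1}^NJ_i^N$. All matrices are constant, the weights $Q,R,Q_0,R_0$ are symmetric, and $f_0,f,\eta_0,\eta$ are deterministic and continuous.

Player $i$ chooses $u_i$ from $\mathscr U_{d,i}$, the space of square-integrable $\mathbb R^m$-valued processes that are progressively measurable for the filtration generated by $\xi_i$ and $W_i$. Controls are open-loop and are identified when they agree almost everywhere. A feedback formula denotes the process it generates.

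The standing assumptions are those of [3].

**(A1)** $\xi_0,\dots,\xi_N$ are independent and square-integrable, and $\xi_1,\dots,\xi_N$ have a common law with mean $\bar\xi$.

**(A2)** $W_0,\dots,W_N$ are independent, and this family is independent of $(\xi_0,\dots,\xi_N)$.

**(A3)** $Q\ge0$, $R>0$.

**(A4)** $Q_0\ge0$, $R_0>0$.

Put $S=BR^{-1}B^\top$ and $S_0=B_0R_0^{-1}B_0^\top$.

**Definition 2.1.** Given $u_0$, a profile $(u_1,\dots,u_N)$ is a *Nash equilibrium* if each $u_i$ minimizes $J_i^N$ over $\mathscr U_{d,i}$ with the other controls fixed. Let $u^N[u_0]$ be a choice of Nash equilibrium for every $u_0$. If $u_0^*$ minimizes $J_0^N(u_0;u^N[u_0])$ over $\mathscr U_{d,0}$, then $(u_0^*,u^N[u_0^*])$ is a *decentralized Stackelberg-Nash equilibrium*.

**Definition 2.2.** A *decentralized Stackelberg-team equilibrium* is defined likewise, with $u^N[u_0]$ a minimizer of $J^N_{soc}$ over $\prod_{i=1}^N\mathscr U_{d,i}$.

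Problems **(PG)** and **(PS)** ask for these two kinds of equilibria, respectively. We use three tools.

The first tool is the separation of means from fluctuations. By linearity,

$$
\begin{aligned}
\dot{\bar x}_i&=A\bar x_i+B\bar u_i+f,&\bar x_i(0)&=\bar\xi,\\
d\tilde x_i&=(A\tilde x_i+B\tilde u_i)\,dt+D\,dW_i,&\tilde x_i(0)&=\xi_i-\bar\xi,
\end{aligned}\tag{2.4}
$$

and similarly for the leader. Choosing $u_i$ amounts to choosing, separately, a deterministic $\bar u_i\in L^2(0,T;\mathbb R^m)$ and a centered $\tilde u_i\in\mathscr U_{d,i}$.

For every admissible profile, $x_0,\dots,x_N$ are independent by (A1)-(A2). Hence, for deterministic matrices $L_j$, a deterministic vector $h$ and any weight $Q$,

$$
\mathbb E\Big\|\sum_{j=0}^NL_jx_j-h\Big\|_Q^2=\Big\|\sum_{j=0}^NL_j\bar x_j-h\Big\|_Q^2+\sum_{j=0}^N\mathbb E\|L_j\tilde x_j\|_Q^2.\tag{2.5}
$$

The control costs split in the same way. We write $\bar J_i$ for the cost (2.2) or (2.3) with all states and controls replaced by their means.

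The second tool concerns the deterministic two-point problem

$$
\dot X=\mathcal AX+\mathcal BY+\mathfrak f,\qquad \dot Y=\mathcal CX-\mathcal A^\top Y+\mathfrak f_1,\qquad X(0)=X_0,\quad Y(T)=0,\tag{2.6}
$$

with continuous coefficients, and its Riccati equation

$$
\dot{\mathcal M}+\mathcal A^\top\mathcal M+\mathcal M\mathcal A+\mathcal M\mathcal B\mathcal M-\mathcal C=0,\qquad\mathcal M(T)=0.\tag{2.7}
$$

Equation (2.7) is locally Lipschitz, so it has at most one solution. For $0\le s<T$, a *null solution on $[s,T]$* is a solution of the differential equations in (2.6) with $\mathfrak f=\mathfrak f_1=0$, $X(s)=0$ and $Y(T)=0$. Integrating $\frac d{dt}\langle X,Y\rangle$ shows that every null solution satisfies

$$
\int_s^T\big[\langle\mathcal BY,Y\rangle+\langle\mathcal CX,X\rangle\big]dt=0.\tag{2.8}
$$

**Lemma 2.1.** *(i) If (2.7) has a solution on $[0,T]$, then (2.6) has exactly one solution. It is given by $Y=\mathcal MX+\mathcal V$, where*

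$$
\begin{aligned}
\dot{\mathcal V}&=-(\mathcal A^\top+\mathcal M\mathcal B)\mathcal V-\mathcal M\mathfrak f+\mathfrak f_1,&\mathcal V(T)&=0,\\
\dot X&=(\mathcal A+\mathcal B\mathcal M)X+\mathcal B\mathcal V+\mathfrak f,&X(0)&=X_0.
\end{aligned}\tag{2.9}
$$

*(ii) If all null solutions vanish, for every $s$, then (2.7) has a solution on $[0,T]$.*

*(iii) All null solutions vanish when $(\mathcal A,\mathcal B,\mathcal C)=(A,-S,-H)$ with $S=S^\top\ge0$ and $H+H^\top\ge0$.*

*Proof.* (i) The substitution $\mathcal V=Y-\mathcal MX$ turns (2.6) into (2.9). These are two linear Cauchy problems, solved one after the other.

(ii) Let $(\Phi,\Psi)$ be the matrix solution of the homogeneous equations with $\Phi(T)=I$ and $\Psi(T)=0$. If $\Phi(s)a=0$, then $(\Phi a,\Psi a)$ is a null solution on $[s,T]$, so $a=\Phi(T)a=0$. Thus $\Phi$ is invertible on $[0,T]$. Differentiation shows that $\Psi\Phi^{-1}$ solves (2.7).

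(iii) By (2.8), $SY=0$. The first equation then gives $X=0$, and the second gives $Y=0$. ∎

For the coefficients $(A,-S,-H)$, equation (2.7) reads

$$
\dot P+A^\top P+PA-PSP+H=0,\qquad P(T)=0.\tag{2.10}
$$

Denote its solution on $[0,T]$, when there is one, by $P[H]$. If $H=H^\top\ge0$, then $P[H]$ exists by Lemma 2.1 and is symmetric by uniqueness. Let $P_0$ be the solution with $(A_0,S_0,Q_0)$ in place of $(A,S,H)$.

The third tool is the classical regulator. Put

$$
\tilde J_i^H(\tilde u_i)=\frac12\,\mathbb E\int_0^T\big[\|\tilde x_i\|_H^2+\|\tilde u_i\|_R^2\big]dt,\qquad
\tilde J_0(\tilde u_0)=\frac12\,\mathbb E\int_0^T\big[\|\tilde x_0\|_{Q_0}^2+\|\tilde u_0\|_{R_0}^2\big]dt.
$$

**Lemma 2.2.** *Assume (A1)-(A3) and let $H=H^\top\ge0$. The unique centered minimizer of $\tilde J_i^H$ is $\tilde u_i=-R^{-1}B^\top P[H]\tilde x_i$. If (A4) also holds, the unique centered minimizer of $\tilde J_0$ is $\tilde u_0=-R_0^{-1}B_0^\top P_0\tilde x_0$.*

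*Proof.* Let $P=P[H]$. Itô's formula for $\langle P\tilde x_i,\tilde x_i\rangle$ and (2.10) give

$$
2\tilde J_i^H(\tilde u_i)=\mathbb E\|\xi_i-\bar\xi\|_{P(0)}^2+\int_0^TD^\top PD\,dt+\mathbb E\int_0^T\|\tilde u_i+R^{-1}B^\top P\tilde x_i\|_R^2\,dt.
$$

Only the last term depends on the control. It vanishes for exactly one control, because the linear closed-loop equation has a unique solution. That solution is adapted to player $i$'s filtration, square-integrable and centered. The leader's case is identical. ∎

## 3 LQ Stackelberg MF games

### 3.1 MF games for the $N$ followers

**(PG1)**: Given $u_0\in\mathscr U_{d,0}$, find the Nash equilibria of the followers.

Let $\Lambda=I-\Gamma/N$, which is the total coefficient of $x_i$ in the tracking error of (2.3). In this section we assume the following.

**(A5)** Equation (2.10) with $H=\Lambda^\top Q(I-\Gamma)$ has a solution on $[0,T]$.

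Set

$$
P_N=P[\Lambda^\top Q\Lambda],\qquad\Pi_N=P[\Lambda^\top Q(I-\Gamma)],\qquad K_N=\Pi_N-P_N.\tag{3.1}
$$

Since $P_N$ always exists, (A5) is equivalent to the hypothesis of [3, Theorem 3.2] that the equations for $P_N$ and $K_N$ are solvable. Define $\phi$ and $\mu$ by

$$
\begin{aligned}
\dot\phi&=-(A^\top-\Pi_NS)\phi-\Pi_Nf+\Lambda^\top Q(\Gamma_1\bar x_0+\eta),&\phi(T)&=0,\\
\dot\mu&=(A-S\Pi_N)\mu-S\phi+f,&\mu(0)&=\bar\xi.
\end{aligned}\tag{3.2}
$$

**Theorem 3.1.** *Assume (A1)-(A3) and (A5), and fix $u_0\in\mathscr U_{d,0}$.*

*(i) There is exactly one Nash equilibrium in which all followers have the same mean state. It is*

$$
\check u_i=-R^{-1}B^\top\big(P_N\check x_i+K_N\mu+\phi\big),\qquad i=1,\dots,N,\tag{3.3}
$$

*and $\mathbb E[\check x_i]=\mu$.*

*(ii) The Nash equilibria are exactly the profiles $u_i=\check u_i-R^{-1}B^\top r_i$, where the deterministic pairs $(d_i,r_i)$ sum to zero and each solves*

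$$
\dot d=Ad-Sr,\qquad\dot r=-A^\top r-\Lambda^\top Qd,\qquad d(0)=0,\quad r(T)=0.\tag{3.4}
$$

*Their states are $x_i=\check x_i+d_i$, so they all have the same MF term $x^{(N)}$.*

*Proof.* By (2.5),

$$
J_i^N=\bar J_i+\tilde J_i^{\Lambda^\top Q\Lambda}(\tilde u_i)+(\text{terms not involving }u_i).
$$

By Lemma 2.2, a profile is therefore a Nash equilibrium if and only if, for each $i$, we have $\tilde u_i=-R^{-1}B^\top P_N\tilde x_i$ and $\bar u_i$ minimizes $\bar J_i$.

Let $\varepsilon_i=\bar x_i-\Gamma\bar x^{(N)}-\Gamma_1\bar x_0-\eta$, and define $p_i$ by

$$
\dot p_i=-A^\top p_i-\Lambda^\top Q\varepsilon_i,\qquad p_i(T)=0.\tag{3.5}
$$

Adding $v$ to $\bar u_i$ adds $\Lambda z$ to $\varepsilon_i$, where $\dot z=Az+Bv$ and $z(0)=0$. The derivative of $\bar J_i$ in this direction is

$$
\int_0^T\big[\langle Q\varepsilon_i,\Lambda z\rangle+\langle R\bar u_i,v\rangle\big]dt=\int_0^T\langle B^\top p_i+R\bar u_i,v\rangle\,dt,\tag{3.6}
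$$

as one sees by integrating $\frac d{dt}\langle p_i,z\rangle$. Since $\bar J_i$ is convex, $\bar u_i$ is a minimizer if and only if $\bar u_i=-R^{-1}B^\top p_i$. So the equilibria correspond to the solutions of (3.5) coupled with $\dot{\bar x}_i=A\bar x_i-Sp_i+f$ and $\bar x_i(0)=\bar\xi$.

Split this linear system into its average and the deviations from the average. The deviations $(d_i,r_i)=(\bar x_i-\bar x^{(N)},\,p_i-p^{(N)})$ sum to zero, and their equations are (3.4). The equations for the average are

$$
\begin{aligned}
\dot{\bar x}^{(N)}&=A\bar x^{(N)}-Sp^{(N)}+f,&\bar x^{(N)}(0)&=\bar\xi,\\
\dot p^{(N)}&=-A^\top p^{(N)}-\Lambda^\top Q\big[(I-\Gamma)\bar x^{(N)}-\Gamma_1\bar x_0-\eta\big],&p^{(N)}(T)&=0.
\end{aligned}\tag{3.7}
$$

By (A5) and Lemma 2.1(i), the unique solution of (3.7) is $(\mu,\Pi_N\mu+\phi)$. Hence the equilibria are exactly the profiles

$$
u_i=-R^{-1}B^\top\big(P_N\tilde x_i+\Pi_N\mu+\phi+r_i\big),\qquad\bar x_i=\mu+d_i.
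$$

The choice $(d_i,r_i)=0$ gives (3.3), and (ii) follows. If all mean states agree, then $d_i=0$, and so $r_i=0$ by (3.4). This proves (i). ∎

**Remark 3.1.** The derivation in [3] takes the followers' means to be equal, see [3, (3.7)]. Part (i) is the uniqueness assertion of [3, Theorem 3.2] in that class. Without this restriction the assertion is false, see Example 5.1. By part (ii) and Lemma 2.1(iii), unrestricted uniqueness does hold if $\Lambda^\top Q+Q\Lambda\ge0$.

### 3.2 Optimal strategy of the leader

**(PG2)**: Minimize $J_0^N(u_0;u^N[u_0])$ over $\mathscr U_{d,0}$.

Whichever equilibrium the followers select, $\bar x^{(N)}=\mu$ and their fluctuations do not depend on $u_0$. By (2.5),

$$
J_0^N=\bar J_0(\bar u_0)+\tilde J_0(\tilde u_0)+\text{const},\qquad
\bar J_0(\bar u_0)=\frac12\int_0^T\big[\|\varepsilon_0\|_{Q_0}^2+\|\bar u_0\|_{R_0}^2\big]dt,\tag{3.8}
$$

where $\varepsilon_0=\bar x_0-\Gamma_0\mu-\eta_0$. Lemma 2.2 minimizes $\tilde J_0$, so only $\bar J_0$ remains.

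Put $F=A-S\Pi_N$, $G=A-S\Pi_N^\top$ and $C=\Lambda^\top Q\Gamma_1$. The left column below determines $\bar x_0$, $\phi$ and $\mu$ successively from $\bar u_0$. The right column defines their multipliers:

$$
\begin{aligned}
\dot{\bar x}_0&=A_0\bar x_0+B_0\bar u_0+f_0,&\qquad\dot y_0&=-A_0^\top y_0-C^\top\psi-Q_0\varepsilon_0,\\
\dot\phi&=-G^\top\phi+C\bar x_0+\Lambda^\top Q\eta-\Pi_Nf,&\dot\psi&=G\psi+Sy,\\
\dot\mu&=F\mu-S\phi+f,&\dot y&=-F^\top y+\Gamma_0^\top Q_0\varepsilon_0.
\end{aligned}\tag{3.9}
$$

Form the column vectors $X=(\bar x_0,\mu,\psi)$ and $Y=(y_0,y,\phi)$. The boundary conditions are $X(0)=(\bar\xi_0,\bar\xi,0)$ and $Y(T)=0$. With $\bar u_0=-R_0^{-1}B_0^\top y_0$, system (3.9) is (2.6) for

$$
\begin{gathered}
\mathcal A=\begin{bmatrix}A_0&0&0\\0&F&0\\0&0&G\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}-S_0&0&0\\0&0&-S\\0&S&0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}-Q_0&Q_0\Gamma_0&-C^\top\\\Gamma_0^\top Q_0&-\Gamma_0^\top Q_0\Gamma_0&0\\C&0&0\end{bmatrix},\\[2mm]
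\mathfrak f=(f_0,\ f,\ 0),\qquad\mathfrak f_1=\big(Q_0\eta_0,\ -\Gamma_0^\top Q_0\eta_0,\ \Lambda^\top Q\eta-\Pi_Nf\big).
\end{gathered}\tag{3.10}
$$

Let $e_1=[I,0,0]$.

**Theorem 3.2.** *Assume (A1)-(A5). Then (2.7) with the coefficients (3.10) has a solution $\mathcal M$ on $[0,T]$. For every selection $u^N[\cdot]$ of Nash equilibria, (PG2) has the unique solution*

$$
\check u_0=-R_0^{-1}B_0^\top\big[P_0(\check x_0-e_1X)+e_1(\mathcal MX+\mathcal V)\big],\tag{3.11}
$$

*where $\mathcal V$ and $X$ solve (2.9), and $\mathbb E[\check x_0]=e_1X$. Consequently, (3.11) and (3.3) form a decentralized Stackelberg-Nash equilibrium.*

*Proof.* *Solvability.* Consider a null solution on $[s,T]$. The blocks containing $S$ and $C$ cancel in (2.8), which becomes

$$
\int_s^T\big[\langle S_0y_0,y_0\rangle+\|\bar x_0-\Gamma_0\mu\|_{Q_0}^2\big]dt=0.
$$

Hence $S_0y_0=0$. Now $\bar x_0,\phi,\mu,y,\psi,y_0$ vanish in this order, since each in turn solves a homogeneous linear equation and is zero at one endpoint. By Lemma 2.1, $\mathcal M$ exists and (2.6) has the solution $Y=\mathcal MX+\mathcal V$.

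*Optimality.* Take this solution and $\bar u_0=-R_0^{-1}B_0^\top y_0$. Adding $v\in L^2(0,T;\mathbb R^m)$ to $\bar u_0$ changes $(\bar x_0,\phi,\mu)$ by $(\alpha,\beta,\gamma)$, where

$$
\dot\alpha=A_0\alpha+B_0v,\qquad\dot\beta=-G^\top\beta+C\alpha,\qquad\dot\gamma=F\gamma-S\beta,
$$

and $\alpha(0)=\beta(T)=\gamma(0)=0$. By (3.9),

$$
\frac d{dt}\big[\langle y_0,\alpha\rangle+\langle\psi,\beta\rangle+\langle y,\gamma\rangle\big]=-\langle Q_0\varepsilon_0,\alpha-\Gamma_0\gamma\rangle-\langle R_0\bar u_0,v\rangle.
$$

The bracket vanishes at $0$ and at $T$. So the term of $\bar J_0(\bar u_0+v)$ that is linear in $v$ is zero, and

$$
\bar J_0(\bar u_0+v)-\bar J_0(\bar u_0)=\frac12\int_0^T\big[\|\alpha-\Gamma_0\gamma\|_{Q_0}^2+\|v\|_{R_0}^2\big]dt>0\qquad(v\ne0).
$$

Thus $\bar u_0$ is the unique minimizer of $\bar J_0$. By (3.8), adding the unique minimizer of $\tilde J_0$ gives (3.11). ∎

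The equilibrium is now established. It remains to write (3.11) in the form used in [3, Theorem 3.4]. Let $\mathcal A_1$ be $\mathcal C$ with its $(1,3)$ and $(3,1)$ blocks set to zero, and let

$$
\mathcal B_1=-\operatorname{diag}\big(A_0^\top,\ A^\top-P_NS,\ G^\top\big),\qquad\mathcal D=(D_0,0,0).
$$

**Corollary 3.1.** *Under (A1)-(A5), the equation*

$$
\dot{\mathcal P}+\mathcal P\mathcal A+\mathcal P\mathcal B\mathcal P-\mathcal A_1-\mathcal B_1\mathcal P=0,\qquad\mathcal P(T)=0,\tag{3.12}
$$

*has a solution on $[0,T]$. With $\mathcal K=\mathcal M-\mathcal P$,*

$$
\check u_0=-R_0^{-1}B_0^\top e_1\big(\mathcal P\check X+\mathcal K\,\mathbb E[\check X]+\mathcal V\big),\tag{3.13}
$$

*where $\check X(0)=(\xi_0,\bar\xi,0)$ and*

$$
d\check X=\big[(\mathcal A+\mathcal B\mathcal P)\check X+\mathcal B\mathcal K\,\mathbb E[\check X]+\mathcal B\mathcal V+\mathfrak f\big]dt+\mathcal D\,dW_0.
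$$

*Proof.* Seek $\mathcal P$ with zero third block row and column. Every term of (3.12) then has this shape, and $(\mathcal P\mathcal B\mathcal P)_{jk}=-\mathcal P_{j1}S_0\mathcal P_{1k}$. The $(1,1)$ equation is solved by $P_0$. The equations for $\mathcal P_{12}$, $\mathcal P_{21}$ and then $\mathcal P_{22}$ are linear, so $\mathcal P$ exists.

Taking expectations gives $\mathbb E[\check X]=X$. Hence $Z=\check X-X$ solves

$$
dZ=(\mathcal A+\mathcal B\mathcal P)Z\,dt+\mathcal D\,dW_0,\qquad Z(0)=(\xi_0-\bar\xi_0,0,0).
$$

The second block row of $\mathcal B\mathcal P$ is zero, so $Z_2=0$ and $e_1\mathcal PZ=P_0Z_1$. Therefore $Z_1$ solves the leader's closed-loop equation in Lemma 2.2, that is, $Z_1=\check x_0-e_1X$. So (3.13) equals (3.11). ∎

**Remark 3.2.** In the notation of [3], $\mathcal C=\mathcal A_1+\mathcal A_2$ and $-\mathcal A^\top=\mathcal B_1+\mathcal B_2$. Our formulas correct those printed in [3, Sections 3.2 and 4.2] as follows.

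- The second block column of $\mathcal A_1$ has a right factor $\Gamma_0$.
- The $(3,2)$ block of $\mathcal B$ is $+S$, and the $(3,3)$ block of $\mathcal B_1$ contains $A^\top$ instead of $A$.
- In the equations for $\mathcal K$, $\mathcal M$ and $\mathcal V$ there, the terms with $\mathcal A_2$, $\mathcal B_2$ and $\mathfrak f_1$ change sign, and $\mathcal M\mathcal B\mathfrak f$ becomes $\mathcal M\mathfrak f$. The game equation for $\mathcal K$ also prints $\mathcal A_1$ where $\mathcal A_2$ is meant.
- The equations for $y$ and $\psi$ contain $\Pi_N^\top$ instead of $\Pi_N$.

The first three items restore agreement with the Hamiltonian system of [3] itself. The last is needed because $\Pi_N$ need not be symmetric. Example 5.2 shows that the printed coefficients can give a non-optimal control.

## 4 LQ Stackelberg MF teams

### 4.1 MF teams for the $N$ followers

**(PS1)**: Given $u_0\in\mathscr U_{d,0}$, minimize $J^N_{soc}$ over $\prod_{i=1}^N\mathscr U_{d,i}$.

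Let $\hat\Lambda=I-\Gamma$, $Q_\Gamma=\Gamma^\top Q+Q\Gamma-\Gamma^\top Q\Gamma$, and

$$
\hat H=\Lambda^\top Q\Lambda+\frac{N-1}{N^2}\,\Gamma^\top Q\Gamma=Q-\frac{Q_\Gamma}N.
$$

Both $\hat H$ and $\hat\Lambda^\top Q\hat\Lambda=Q-Q_\Gamma$ are symmetric and positive semi-definite. So we may set

$$
\hat P_N=P[\hat H],\qquad\hat\Pi_N=P[\hat\Lambda^\top Q\hat\Lambda],\qquad\hat K_N=\hat\Pi_N-\hat P_N.
$$

Let $(\hat\phi,\hat\mu)$ solve (3.2) with $(\hat\Lambda,\hat\Pi_N)$ in place of $(\Lambda,\Pi_N)$.

**Theorem 4.1.** *Under (A1)-(A3), for every $u_0\in\mathscr U_{d,0}$, (PS1) has the unique solution*

$$
\hat u_i=-R^{-1}B^\top\big(\hat P_N\hat x_i+\hat K_N\hat\mu+\hat\phi\big),\qquad i=1,\dots,N,\tag{4.1}
$$

*and $\mathbb E[\hat x_i]=\hat\mu$.*

*Proof.* The state $x_i$ has coefficient $\Lambda$ in its own tracking error, and $-\Gamma/N$ in those of the other $N-1$ followers. By (2.5),

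$$
NJ^N_{soc}=\sum_{i=1}^N\bar J_i+\sum_{i=1}^N\tilde J_i^{\hat H}(\tilde u_i)+(\text{a term depending only on }u_0).
$$

By Lemma 2.2, the second sum has the unique minimizer $\tilde u_i=-R^{-1}B^\top\hat P_N\tilde x_i$.

In the first sum, replace every $\bar u_i$ by $\bar u^{(N)}$. This leaves $\bar x^{(N)}$ unchanged and replaces every error $\varepsilon_i$ by $\varepsilon^{(N)}$. Since $Q\ge0$ and $R>0$, Jensen's inequality shows that the sum strictly decreases unless the $\bar u_i$ already agree. It remains to minimize

$$
\frac12\int_0^T\big[\|\hat\Lambda\bar x^{(N)}-\Gamma_1\bar x_0-\eta\|_Q^2+\|\bar u^{(N)}\|_R^2\big]dt
$$

over the common control $\bar u^{(N)}$. The computation (3.6) applies with $\hat\Lambda$ in place of $\Lambda$. It shows that the minimizers are exactly $\bar u^{(N)}=-R^{-1}B^\top p^{(N)}$, where (3.7) holds with $\hat\Lambda$ in place of $\Lambda$. By Lemma 2.1(i), that system has the unique solution $(\hat\mu,\hat\Pi_N\hat\mu+\hat\phi)$. Adding means and fluctuations gives (4.1). ∎

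### 4.2 Optimal strategy of the leader

**(PS2)**: Minimize $J_0^N$ over $\mathscr U_{d,0}$ when the followers use (4.1).

**Theorem 4.2.** *Assume (A1)-(A4), and replace $(\Lambda,P_N,\Pi_N)$ by $(\hat\Lambda,\hat P_N,\hat\Pi_N)$ in the coefficients of Subsection 3.2. Then (2.7) and (3.12) have solutions on $[0,T]$. Problem (PS2) has a unique solution $\hat u_0$, given by (3.11) or equivalently by (3.13). Together with (4.1), it is the unique decentralized Stackelberg-team equilibrium.*

*Proof.* Subsection 3.2 uses two facts about the followers: $\bar x^{(N)}$ is determined by (3.2), and their fluctuations do not depend on $u_0$. After the replacement, Theorem 4.1 supplies both. The remaining arguments hold for any constant matrix $\Lambda$ and any continuous $P_N$ and $\Pi_N$. ∎

## 5 Numerical examples

Both examples are scalar and can be solved in closed form.

**Example 5.1 (unrestricted uniqueness fails).** Take $N=2$, $A=0$, $B=Q=R=1$, $\Gamma=4$ and $T=\pi/2$. Then $\Lambda=-1$ and

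$$
P_N=\tanh(T-t),\qquad\Pi_N=\sqrt3\tanh\big(\sqrt3\,(T-t)\big),
$$

so (A5) holds. System (3.4) reads $\dot d=-r$, $\dot r=d$, $d(0)=r(\pi/2)=0$. It has the solution $(d,r)=(\sin t,-\cos t)$. By Theorem 3.1(ii),

$$
(\check u_1+\theta\cos t,\ \check u_2-\theta\cos t)
$$

is a Nash equilibrium for every $\theta\in\mathbb R$.

**Example 5.2 (the printed coefficients need correction).** Take $B_0=Q_0=R_0=R=1$ and $\xi_i=1$ for $i\ge1$. Set $\xi_0$ and all other coefficients in (2.1)-(2.3) to zero. The leader minimizes $\frac12\mathbb E\int_0^T(x_0^2+u_0^2)\,dt$ with $\dot x_0=u_0$ and $x_0(0)=0$. Its unique optimal control is $0$, in agreement with Theorem 4.2.

With the coefficients printed in [3, Section 4.2], the first row of $\mathcal A_1$ is $(-1,1,0)$ instead of $(-1,0,0)$. Then $\mathcal K=0$ and $\mathcal V=0$, and the only nonzero row of $\mathcal P$ is the first, which equals $\tanh(T-t)\,(1,-1,0)$. The resulting control $\tanh(T-t)(1-x_0)$ is nonzero near $t=0$, so it is not optimal.

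## 6 Conclusions

With independent private information and additive noise, the LQ Stackelberg MF problem consists of $N+1$ unrelated regulators and a deterministic Stackelberg problem for the means. For every finite $N$, this gives the team equilibrium under (A1)-(A4) and the game equilibrium under (A1)-(A5). The argument does not cover common noise or coupled dynamics, where the states are dependent and (2.5) acquires cross terms.
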